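\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\disc}{disc}

\title{The Rate of Strong Approximation, up to Logarithms,\\
for Every VC Class of Sets and Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
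We determine, up to powers of $\log n$, the smallest error with which the
sequential empirical process of $n$ i.i.d.\ observations can be coupled with a
Kiefer process, for every pointwise measurable Vapnik--Chervonenkis (VC) class
of sets and every distribution. The answer is a deterministic quantity that
measures how well the class is reproduced by an integral operator of bounded
leverage. The upper bound extends to all bounded function classes of VC type.
For these the lower bound needs a dual entropy condition, and can fail without
it. For VC classes of sets it follows that an approximation by Brownian
bridges yields one by a Kiefer process at a logarithmic cost, and that the
worst error over all distributions is the hereditary discrepancy of the class,
up to logarithms. The results are applied to half-spaces, distribution
functions, Lipschitz classes, and empirical likelihood weighted estimators with
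finitely many bounded constraints.
\end{abstract}

\section{Introduction}\label{intro}

Strong approximation replaces the error of an estimator, simultaneously over
many functionals, by a Gaussian process. Let $Z_1,Z_2,\dots$ be i.i.d.\ with
law $Q$ on a measurable space $\cZ$, and let $\F$ be a class of measurable
functions from $\cZ$ to $[-1,1]$. Write $Qf=\int f\,dQ$ and $f^\circ=f-Qf$. Let
$G_1,G_2,\dots$ be independent $Q$-Brownian bridges, that is, centered Gaussian
processes on $\F$ with covariance $Q(f^\circ g^\circ)$. The sequential
empirical process and the Kiefer process are
\[
S_k(f)=\sum_{j=1}^k f^\circ(Z_j),\qquad T_k(f)=\sum_{j=1}^k G_j(f).
\]
A \emph{coupling} is a construction of the $Z_j$ and the $G_j$ on one
probability space. With $\|\cdot\|_\F$ the supremum over $\F$, the error of a
coupling and the optimal error are
\begin{equation}\label{err}
\Delta_n=\max_{k\le n}\|S_k-T_k\|_\F,\qquad
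\cE_n=\inf\{\delta:\ P(\Delta_n\le\delta)\ge 1/2\text{ for some coupling}\}.
\end{equation}
Thus $n^{-1/2}\cE_n$ is the best rate in the sequential Donsker theorem.

Wang and Peng (2023) \cite{WP} use such approximations in their study of
empirical likelihood (EL)-weighted estimators in structural equation models,
where the estimated constraints contain a multivariate empirical distribution
function. They quote the bivariate theorem of R\'ev\'esz (1976) \cite{Rev}, and
in their Theorem 3.1 they state without proof a version in all dimensions, with
rate $n^{-1/19}$ under smoothness conditions on $Q$. This raises the question
of which features of $\F$ and $Q$ actually determine $\cE_n$.

To state the answer, for real $m\ge1$ let $\cK_m$ be the set of operators
\begin{equation}\label{kernel}
Kg(z)=\int\kappa(z,y)g(y)\,dQ(y),\qquad
\sup_z\int\kappa(z,y)^2\,dQ(y)\le m,
\end{equation}
where $\kappa$ is jointly measurable and may take both signs. When $K$ is a
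projection, the last integral is the leverage of the point $z$. With norms
taken in $L_2(Q)$ and $L_\infty(Q)$, set
\begin{equation}\label{omega}
\omega(m)=\inf_{K\in\cK_m}\sup_{f\in\F}
\Big\{\sqrt m\,\|f^\circ-Kf^\circ\|_2+\|f^\circ-Kf^\circ\|_\infty\Big\},
\qquad \Omega_n=1+\sup_{1\le m\le n}\omega(m).
\end{equation}
We prove that for every pointwise measurable VC class of sets, every $Q$ and
every $n\ge2$,
\begin{equation}\label{main}
c\,\Omega_n(\log n)^{-1/2}\le 1+\cE_n\le C\,\Omega_n(\log n)^4,
\end{equation}
with constants that depend only on the VC dimension.

The quantity $\omega(m)$ has an informal meaning in terms of weights. One more
observation at $z$ shifts $S_m(f)$ by $f^\circ(z)$. Weighting $m$ observations
by $1+\kappa(z,Z_j)/m$ shifts it on average by $Kf^\circ(z)$. By
\eqref{kernel} these weights differ from one by about $m^{-1/2}$, as do EL
weights with a bounded log-likelihood ratio. So \eqref{main} says that the
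empirical process is Gaussian to the extent that a single observation can be
imitated by slightly reweighting the others.

The literature on upper bounds is large. Koml\'os, Major and Tusn\'ady (1975)
\cite{KMT} obtained logarithmic errors for intervals. Tusn\'ady (1977)
\cite{Tus} and Castelle (2009) \cite{Cas} treated the bivariate uniform
distribution function, and Rio (1996) \cite{Rio96} gave a polynomial rate for
distribution functions in higher dimensions. For laws on $\R^d$ that are uniform
or have a regular density, Massart (1989) \cite{Mas} and Rio (1994)
\cite{Rio94} approximated $n^{-1/2}S_n$ by bridges at rate $n^{-1/(2d)}$, up to
logarithms, under perimeter or variation conditions; see also Koltchinskii
(1994) \cite{Kol}. Cattaneo and Yu \cite{CY} improved this to
$n^{-1/\max(d,2)}$ for Lipschitz classes and asked whether their rates are
optimal. Bounds for arbitrary $Q$ go back to Dudley and Philipp (1983)
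\cite{DP}. Berthet and Mason (2006) \cite{BM} obtained $n^{-1/(2+5\nu)}$, up to
logarithms, for covering numbers of order $\epsilon^{-\nu}$, and Cattaneo,
Masini and Underwood (2026) \cite{CMU} give recent couplings of Yurinskii type.

The closest work on lower bounds is that of Beck (1985) \cite{Beck}. Using
methods from discrepancy theory, he showed that the exponent $1/(2d)$ is optimal
for balls under the uniform law on the cube, and gave a logarithmic lower bound
for orthants. We know of no earlier matching bounds for a general class and a
general law. Our powers of $\log n$ are not sharp, and in the classical cases
the results above have better ones.

Our upper bound uses the transport method of Ledoux, Nourdin and Peccati (2015)
\cite{LNP}, with Hermite expansions as in Bonis (2020) \cite{Bon} and Fang and
Koike (2023) \cite{FK}. As in Zhai (2018) \cite{Zhai}, summands that have
already been made Gaussian smooth the remaining ones. The dependence on the
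dimension is removed by replacing the matrix $\xi\xi^\top$ of a summand $\xi$
with a nonsymmetric matrix that has the same symmetric part. This matrix is
built from the operators in \eqref{omega} at all dyadic scales. The lower bound
goes the other way: it extracts an operator from an arbitrary coupling by means
of the projection of H\'ajek (1968) \cite{Haj}.

Section \ref{results} states the results, first for finite and then for infinite
classes. Section \ref{apps} evaluates $\Omega_n$ in examples and treats
EL-weighted estimators. The main theorems are proved in Section \ref{proofs}.

\section{The main results}\label{results}

In this section $n\ge2$ and $Q$ is arbitrary. The letters $c,C$ denote positive
constants that may change from line to line. We begin with finitely many
functions, for which the constants are absolute.

\begin{theorem}\label{t1}
Let $\F$ be finite. For every $x\ge0$ there is a coupling such that
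\[
P\Big(\Delta_n>C\,\Omega_n(\log n)^3\big(x+\log(n|\F|)\big)\Big)\le e^{-x}.
\]
\end{theorem}

The converse uses only couplings at fixed sample sizes, which need not be
related to one another.

\begin{theorem}\label{t2}
Let $\F$ be finite, and suppose that $\cZ$ has a measurable partition into $M$
cells on each of which every $f\in\F$ oscillates by at most $n^{-1/2}$. Let
$\delta\ge0$ and $0<\eta\le1$. If for each $k\le n$ some coupling satisfies
$P(\|S_k-T_k\|_\F\le\delta)\ge\eta$, then
\[
\Omega_n\le C\eta^{-1}(1+\delta)\sqrt{\log(nM)}.
\]
\end{theorem}

For infinite classes we use the following conditions, in which $v$ is a constant
and $\epsilon$ ranges over $(0,1]$.
\begin{itemize}
\item[(C1)] $\F$ is pointwise measurable: its members are pointwise limits of
sequences from a fixed countable subclass. For every probability measure $R$ on
$\cZ$, it contains an $\epsilon$-net in $L_2(R)$ with at most $(2/\epsilon)^v$
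members.
\item[(C2)] For every finite nonempty $\F_0\subset\F$, the space $\cZ$ has a
measurable partition into at most $(2|\F_0|/\epsilon)^v$ cells on each of which
every $f\in\F_0$ oscillates by at most $\epsilon$.
\end{itemize}
Under (C1) the bridges have versions that are uniformly continuous in
$L_2(Q)$, and we use these.

\begin{remark}
Condition (C1) says that $\F$ is of VC type. Condition (C2) holds if the level
sets $\{f>t\}$, $f\in\F$, $t\in\R$, form a VC class. Indeed, the dual of a VC
class is VC \cite{Ass}, so by Sauer's lemma the level sets with $f\in\F_0$ and
$t\in\epsilon\mathbb Z\cap[-1,1]$ generate polynomially many atoms. Hence
\emph{both conditions hold for every pointwise measurable VC class of sets},
with $v$ depending only on the VC dimension. Condition (C2) also holds for
uniformly Lipschitz functions on a bounded subset of $\R^d$.
\end{remark}

\begin{theorem}\label{t3}
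Assume {\rm(C1)}. The following hold with constants depending only on $v$.
\begin{itemize}
\item[\rm(a)] For every $x\ge0$ there is a coupling with
$P(\Delta_n>C\Omega_n(\log n)^3(x+\log n))\le e^{-x}$. There is also one coupling
of the infinite sequences with $\Delta_n=O(\Omega_n(\log n)^5)$ almost surely.
\item[\rm(b)] Assume also {\rm(C2)}. If for each $k\le n$ some coupling satisfies
$P(\|S_k-T_k\|_\F\le\delta)\ge\eta>0$, then
$\Omega_n\le C\eta^{-1}(1+\delta)\sqrt{\log n}$. In particular, every coupling
satisfies
\begin{equation}\label{anti}
P(\Delta_n\le\delta)\le C(1+\delta)\sqrt{\log n}\,/\,\Omega_n,\qquad\delta\ge0 .
\end{equation}
\end{itemize}
Consequently \eqref{main} holds under {\rm(C1)} and {\rm(C2)}.
\end{theorem}

Passing from bridges to a Kiefer process by adding independent blocks costs a
power of $n$; see \cite{BM}. The next result shows that this loss can be avoided.

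\begin{corollary}\label{c1}
Assume {\rm(C1)} and {\rm(C2)}, and let $r_n\ge1$ be nondecreasing. Suppose there
are couplings, one for each $n$, with $\|S_n-T_n\|_\F=O_p(r_n)$. Then
$\Omega_n=O(r_n\sqrt{\log n})$, and there is a single coupling with
$\Delta_n=O(r_n(\log n)^{11/2})$ almost surely.
\end{corollary}

Finally we identify the worst case over $Q$. For a class $\mathcal C$ of sets,
its hereditary discrepancy on $n$ points is
\[
\disc_n=\max_{A\subset\cZ,\ |A|\le n}\ \min_{\chi:A\to\{-1,1\}}\
\max_{B\in\mathcal C}\Big|\sum_{z\in A\cap B}\chi(z)\Big| .
\]

\begin{theorem}\label{t4}
Let $\F$ consist of the indicators of a pointwise measurable VC class
$\mathcal C$. With constants depending only on the VC dimension,
\begin{equation}\label{disc}
c\,\disc_n(\log n)^{-3/2}\le\sup_Q\Omega_n\le C(1+\disc_n)\log n,
\end{equation}
and therefore
\[
c\,\disc_n(\log n)^{-2}\le1+\sup_Q\cE_n\le C(1+\disc_n)(\log n)^5 .
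\]
\end{theorem}

\begin{remark}\label{shatter}
If $\mathcal C$ cuts out $O(k^s)$ subsets from any $k$ points, where $s>1$, then
$\disc_n=O(n^{1/2-1/(2s)})$ by Matou\v sek (1995) \cite{Mat}. The normalized
Kiefer approximation then has rate $n^{-1/(2s)}$ up to logarithms for every $Q$.
No density or boundary condition is needed.
\end{remark}

\section{The optimal rates for particular classes and for EL-weighted estimators}
\label{apps}

We first bound $\omega$ by two familiar quantities. The Kolmogorov width $d_j$
is the infimum of $\sup_f\inf_{g\in U}\|f^\circ-g\|_2$ over subspaces $U$ of
$L_2(Q)$ of dimension at most $j$. If $\mu$ is a probability measure on $\F$ and
$\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of
$\int f^\circ\otimes f^\circ\,d\mu(f)$, then averaging over $f$ gives
\begin{equation}\label{pca}
d_j^2\ge\sum_{i>j}\lambda_i .
\end{equation}
The factorization norm $\gamma_n$ is the infimum of the numbers $\gamma$ such
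that, for any $z_1,\dots,z_n$, one can write $f(z_i)=\ip{a_f}{b_i}$ for all $f$
and $i$, with vectors in a Hilbert space satisfying $|a_f|\le\gamma$ and
$|b_i|\le1$.

\begin{lemma}\label{bounds}
Let $\F$ be pointwise measurable. For every $Q$ and $1\le m\le n$,
\[
\tfrac12\sqrt m\,d_{4m}\le\omega(m)\le12(1+\gamma_n).
\]
\end{lemma}

\begin{proof}
An operator $K\in\cK_m$ has squared Hilbert--Schmidt norm at most $m$. Hence
$K=K_1+K_2$, where $K_1$ has rank at most $4m$ and $K_2$ has operator norm at
most $1/2$. The identity $g-Kg=(I-K_2)(g-(I-K_2)^{-1}K_1g)$ shows that
$\|g-Kg\|_2$ is at least half the distance from $g$ to the range of
$(I-K_2)^{-1}K_1$. This proves the lower bound.

For the upper bound put $k=1+\lfloor m/4\rfloor\le n$ and $g=2(1+\gamma_n)$.
Given $z_1,\dots,z_k$, let $\mathbf f=(f^\circ(z_i))_{i\le k}$. Replacing $b_i$ by
$(b_i,1)/\sqrt2$ and $a_f$ by $\sqrt2(a_f,-Qf)$, we can write
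$f^\circ(z_i)=\ip{a_f}{b_i}$ with $|b_i|\le1$ and $|a_f|^2\le g^2-1$. Let $B$ be
the Gram matrix of the $b_i$. Then $A=(I+B)^{-1}$ has
$A_{ii}\ge1/(1+B_{ii})$ and $\mathbf f^\top A\mathbf f\le|a_f|^2$, so
\begin{equation}\label{ridge}
0\preceq A\preceq I,\qquad A_{ii}\ge1/2,\qquad
\sup_f\mathbf f^\top A\mathbf f\le g^2 .
\end{equation}
The last inequality has slack. We may therefore choose $A=A(z_1,\dots,z_k)$
measurably, as the first suitable member of a fixed dense sequence of matrices
with the first two properties. Averaging over permutations of the points
preserves \eqref{ridge} and makes $A$ equivariant. Set
\[
a(z)=EA_{11}(z,Z_2,\dots,Z_k),\qquad
\kappa(z,y)=-\frac{k-1}{a(z)}\,EA_{12}(z,y,Z_3,\dots,Z_k),
\]
with $\kappa=0$ if $k=1$. Since $\sum_jA_{1j}^2\le1$, Jensen's inequality and
equivariance give $\int\kappa(z,y)^2dQ(y)\le4(k-1)\le m$. Moreover,
\[
f^\circ(z)-Kf^\circ(z)=E\big((A\mathbf f)_1\mid Z_1=z\big)/a(z).
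\]
Now $|A\mathbf f|^2\le\mathbf f^\top A\mathbf f\le g^2$ and
$E(A\mathbf f)_1^2=E|A\mathbf f|^2/k$. Thus
$\omega(m)\le2g\sqrt{m/k}+2g\le6g$.
\end{proof}

\subsection{Examples}

\begin{example}[Half-spaces]
Let $\F$ consist of the indicators of closed half-spaces in $\R^d$, $d\ge2$. This
is the problem of estimating the distribution functions of all linear
combinations $a^\top Z$ at once. We show that \emph{for every $Q$ that is not
singular with respect to Lebesgue measure, $1+\cE_n$ is $n^{1/2-1/(2d)}$ up to
logarithmic factors}. The upper bound is Remark \ref{shatter} with $s=d$.

For the lower bound, suppose more generally that $Q(B(x,h))\le Ch^s$ for all
$h\le1$ and all $x$ in a bounded set $A$ with $Q(A)>0$. Here $s>0$ and $B(x,h)$
is the ball of radius $h$ about $x$. By Lebesgue's differentiation theorem this
holds with $s=d$ if $Q$ is not singular. Let $\phi$ be smooth, radial and
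supported in the unit ball, with $0\le\phi\le\phi(0)=1$. Fourier inversion in
polar coordinates gives $\phi(z)=\int_{S^{d-1}}\psi(a^\top z)\,da$, where the
Fourier transform of $\psi$ is a multiple of $|r|^{d-1}\hat\phi(|r|)$. Then
$\psi$ vanishes at infinity, and $\int(1+t^2)\psi'(t)^2dt<\infty$ by
Plancherel's theorem. Hence
\[
\phi_x(z):=\phi\Big(\frac{z-x}h\Big)=\iint\one[a^\top z\ge t]\,w(a,t)\,dt\,da,
\qquad w(a,t)=\frac1h\psi'\Big(\frac{t-a^\top x}h\Big),
\]
and $\iint w^2(1+t^2)\,dt\,da\le C/h$ for $x\in A$. Given $K\in\cK_m$, put
$\ell_x(g)=g^\circ(x)-Kg^\circ(x)$. Choose $h=cm^{-1/s}$ so that
$Q(B(x,h))\le1/(4m)$ on $A$. For $x\in A$ we have
$\ell_x(\phi_x)\ge1-\frac14-\frac12$, so by the Cauchy--Schwarz inequality
\[
\iint\ell_x\big(\one[a^\top\cdot\ge t]\big)^2\,\frac{dt\,da}{1+t^2}\ge ch .
\]
Integrating over $x\in A$ yields $\omega(m)\ge cm^{1/2-1/(2s)}$, with $c$
depending on $Q$. Now apply \eqref{main}.
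\end{example}

\begin{example}[Distribution functions]\label{edf}
Let $\F=\{\one[\,\cdot\le t]:t\in\R^d\}$. Replace the coordinates of $n$ points by
their ranks. Each orthant becomes a disjoint union of $O((\log n)^d)$ dyadic
boxes, and each point lies in $O((\log n)^d)$ such boxes. Therefore
$\gamma_n=O((\log n)^d)$. Lemma \ref{bounds} and Theorem \ref{t3} give a coupling
with $\Delta_n=O((\log n)^{d+5})$ almost surely, for every $Q$. This supplies the
bridge and Kiefer approximations sought in \cite[Theorem 3.1]{WP}, without
smoothness conditions.
\end{example}

\begin{example}[Translation classes]
Let $Q$ be uniform on the torus $[0,1)^d$, and let $\F$ consist of the translates
of a periodic Lipschitz function $g$ with $|g|\le1$. Conditions (C1) and (C2)
hold. Let $a_1\ge a_2\ge\cdots$ be the moduli of the Fourier coefficients of $g$
at nonzero frequencies, and put
\[
\tau(m)=\Big(m\sum_{j>m}a_j^2\Big)^{1/2},\qquad
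\tau_n^*=1+\max_{m=1,\dots,n}\tau(m).
\]
Then $c\tau_n^*\le\Omega_n\le C\tau_n^*\log n$, so $\tau^*_n$ is the optimal error
up to logarithms. The lower bound follows from Lemma \ref{bounds} and
\eqref{pca}, since a uniform translation gives $\lambda_j=a_j^2$. For the upper
bound, project on the $\lfloor m/2\rfloor$ pairs of opposite frequencies with the
largest coefficients. This projection lies in $\cK_m$. The first term in
\eqref{omega} is at most $\sqrt2\tau_n^*$, and the second is at most
$2+\sum_{j\le m}a_j\le3+\sum_{2^i<m}\tau(2^i)$.

Let $R_l$ be a Rudin--Shapiro polynomial with coefficients $\pm1$ at the
frequencies in $[2^l,2^{l+1})$, so that $|R_l|\le2^{(l+1)/2}$ \cite{Rud}. Take
\[
g(z)=c\sum_{l\ge1}l^{-2}2^{-l(1+d/2)}\,\mathrm{Re}\prod_{i=1}^dR_l(z_i).
\]
This function is Lipschitz by Bernstein's inequality for trigonometric
polynomials. Its $l$th term has $2^{ld+1}$ coefficients of equal modulus, whence
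$\tau(m)\ge cl^{-2}m^{1/2-1/d}$ for $m=2^{ld}$. By Corollary \ref{c1}, for
$d\ge3$ no bridges approximate $n^{-1/2}S_n$ at a rate $O_p(n^{-\alpha})$ with
$\alpha>1/d$. Thus the exponent $1/d$ obtained in \cite{CY} for Lipschitz classes
of VC type is optimal.
\end{example}

\begin{example}[Neither bound in Lemma \ref{bounds} determines the rate]
Let $r\ge4$ be a power of two, and let $\F$ be the coordinate functions on
$[-1,1]^r$. With probability $1-q$ let $Z$ be a uniformly chosen standard basis
vector, and with probability $q$ a uniformly chosen column of a $\pm1$ Hadamard
matrix. In both cases attach an independent random sign. Then
$\Cov Z=\sigma^2I$, with $1/r\le\sigma^2\le2/r$ when $q\le1/r$. Let $n=r^4$.

For $q=r^{-2}$ use $\kappa(z,y)=\sigma^{-2}z^\top y\,\one[|z|^2\le m\sigma^2]$. The
squared $L_2$ error is at most $2/r$ if $m<r$, at most $q$ if $r\le m<r^2$, and
zero otherwise. So $\Omega_n\le4$, and $\cE_n\le C(\log r)^4$ by Theorem \ref{t1}.

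For $q=1/r$ take $m=r^2/8$. By Bessel's inequality, for any $K\in\cK_m$ the
vector $(Kf(z))_{f\in\F}$ has length at most $\sigma\sqrt m\le\sqrt r/2$, whereas
a Hadamard column has length $\sqrt r$. Averaging over $f$ gives
$\omega(m)^2\ge mq/4=r/32$. So $1+\cE_n\ge c\sqrt{r/\log r}$ by Theorem \ref{t2}.

The two Gaussian limits agree up to a bounded scale factor. With probability
tending to one as $r\to\infty$, the two samples also consist of the same $4r$
points, with different multiplicities.
\end{example}

\begin{example}[Condition (C2) cannot be dropped]
Let $Z$ be an infinite sequence of independent symmetric signs, and let
$f_j(z)=j^{-1/4}z_j$. Condition (C1) holds. Taking $\mu$ uniform on the first $8m$
functions in \eqref{pca} gives $\omega(m)\ge cm^{1/4}$ for integer $m$. On the
other hand, the partial sum theorem of \cite{KMT} couples the $j$th sequence of
signs with error at most $C\log(nj)$ outside probability $(nj)^{-2}$. Doing this
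independently for each $j$ gives $\cE_n=O(\log n)$.
\end{example}

\subsection{Side information}

Let $u$ be a bounded vector function of fixed dimension, known to satisfy $Qu=0$,
with $W=Q(uu^\top)$ nonsingular. As in \cite{WP}, the EL-weighted estimator of
$Qf$ is
\[
\tilde\theta_n(f)=\frac1n\sum_{j=1}^n\frac{f(Z_j)}{1+\zeta^\top u(Z_j)},
\qquad\text{where}\quad\sum_{j=1}^n\frac{u(Z_j)}{1+\zeta^\top u(Z_j)}=0
\]
and the denominators are positive. Put $\zeta=0$ if there is no such solution.
The influence function is $f^u=f^\circ-Q(fu^\top)W^{-1}u$. Let $\Omega_n^u$ be
\eqref{omega} for the class $\F^u=\{f^u:f\in\F\}$, let $T_n$ be its Kiefer
process, and put
\[
\tilde\Delta_n=\sup_{f\in\F}\big|n(\tilde\theta_n(f)-Qf)-T_n(f^u)\big| .
\]

\begin{theorem}\label{t5}
Assume {\rm(C1)} and {\rm(C2)}, and let $u$ be as above. There are couplings with
$\tilde\Delta_n=O_p(\Omega_n^u(\log n)^4)$. If there are couplings with
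$\tilde\Delta_n=O_p(r_n)$ for a nondecreasing $r_n\ge1$, then
$\Omega_n^u=O(r_n\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Each $f^u-f$ is a linear combination of $1$ and the components of $u$, with
uniformly bounded coefficients. Discretizing the coefficients and the values of
$u$ shows that a constant multiple of $\F^u$ satisfies (C1) and (C2). With
probability tending to one the solution $\zeta$ exists, and $\zeta=O_p(n^{-1/2})$
\cite{Owen}. The weights then sum to one and give $u$ mean zero. Hence, uniformly
in $f$,
\[
n(\tilde\theta_n(f)-Qf)=\sum_{j=1}^n\frac{f^u(Z_j)}{1+\zeta^\top u(Z_j)}
=S_n(f^u)-\zeta^\top\sum_{j=1}^n(uf^u)(Z_j)+O_p(1).
\]
The components of $uf^u$ have mean zero and form a bounded class of VC type, so
the middle term is uniformly $O_p(1)$. Apply Theorem \ref{t3} and Corollary
\ref{c1} to $\F^u$.
\end{proof}

Passing from $\F$ to $\F^u$ multiplies $1+\gamma_n$ by at most a constant. By
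Example \ref{edf}, the normalized EL-weighted distribution function is therefore
within $O_p(n^{-1/2}(\log n)^{d+4})$ of a copy of its Gaussian limit, for every
law on $\R^d$ and every such $u$.

\section{Proofs}\label{proofs}

We prove two coupling lemmas and then deduce the theorems of Section
\ref{results}. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms and
$\|\cdot\|_p$ for the $L_p$ norm of the length of a random vector. Three known
facts will be used, with $p\ge2$.

\begin{itemize}
\item[(F1)] For independent bounded random vectors $\eta_i$ in a Euclidean space
\cite[Theorem 4.1]{Pin},
\[
\Big\|\sum_i(\eta_i-E\eta_i)\Big\|_p\le
C\sqrt p\Big(\sum_iE|\eta_i|^2\Big)^{1/2}+Cp\max_i\|\eta_i\|_\infty .
\]
\item[(F2)] Let $N$ be a standard normal vector, and let $I_k(T)$ be the
multiple Wiener integral of the symmetrization of a tensor $T$ of order $k$. Then
$e^{\ip aN-|a|^2/2}=\sum_kI_k(a^{\otimes k})/k!$, and
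$\|I_k(T)\|_p\le p^{k/2}\sqrt{k!}\,|T|$ by hypercontractivity
\cite[Chapters 3 and 5]{Jan}.
\item[(F3)] Let $\mu_t$, $t\in[0,t_0]$, be a weakly continuous curve of
probability measures on a Euclidean space. Suppose that
$\frac d{dt}\int\phi\,d\mu_t=\int\ip{\nabla\phi}{v_t}d\mu_t$ for all
$\phi\in C_c^\infty$, where $v$ is Borel and $\iint|v_t|^2d\mu_t\,dt<\infty$. Then
there is a random absolutely continuous path $U_t$ with marginal laws $\mu_t$
and $\dot U_t=v_t(U_t)$ for almost all $t$ \cite[Theorem 8.2.1]{AGS}.
\end{itemize}

\begin{lemma}\label{flow}
Let $p\ge2$ and $\Gamma\succeq I$. Let $(\xi_i,M_i)$, $i\le n$, be independent
pairs, each consisting of a centered random vector and a bounded random matrix,
such that
\[
|\xi_i|^2\le1/p,\qquad M_i+M_i^\top=2\xi_i\xi_i^\top,\qquad
\Sigma:=\sum_i\Cov\xi_i\preceq2\Gamma .
\]
Let $N$ be normal with mean zero and covariance $\Gamma$, independent of these
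pairs. One can couple a copy $U$ of $N+\sum_i\xi_i$ with a centered normal vector
$V$ of covariance $\Gamma+\Sigma$ so that, for every vector $w$,
\[
\|\ip w{U-V}\|_p\le C\big(p\,\sigma(w)+p^{3/2}b(w)\big),
\]
where $\sigma(w)^2=\sum_iE|M_i^\top w|^2$, $b(w)=\max_i\|M_i^\top w\|_\infty$, and
$C$ is absolute.
\end{lemma}

\begin{proof}
Replacing $\xi_i$, $M_i$, $w$ by $\Gamma^{-1/2}\xi_i$,
$\Gamma^{-1/2}M_i\Gamma^{-1/2}$, $\Gamma^{1/2}w$ does not increase $|\xi_i|$,
$\sigma$ or $b$. So assume $\Gamma=I$. Let $G$ be an independent centered normal
vector with covariance $\Sigma$, and put
\[
W_t=N+\cos t\sum_i\xi_i+\sin t\,G,\qquad0\le t\le\pi/2 .
\]
Let $\phi\in C_c^\infty$. Its Hessian is symmetric, so it has the same inner
product with $M_i$ as with $\xi_i\xi_i^\top$. Gaussian integration by parts gives
\[
E\ip{\nabla\phi(W_t)}G=\sin t\sum_iE\ip{\nabla^2\phi(W_t)}{EM_i}.
\]
Since $\xi_i$ is centered and independent of $W_t-\cos t\,\xi_i$,
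\[
E\ip{\nabla\phi(W_t)}{\xi_i}=\cos t\int_0^1E\ip{\nabla^2\phi(W_t-h_i)}{M_i}\,dr,
\qquad h_i=r\cos t\,\xi_i .
\]
For fixed vectors $x,h$ and a fixed matrix $M$, integration by parts and a shift
of $N$ give
\[
E\ip{\nabla^2\phi(x+N-h)}M
=E\Big[\ip{\nabla\phi(x+N)}{M(N+h)}e^{-\ip hN-|h|^2/2}\Big].
\]
Together these show that $\frac d{dt}E\phi(W_t)=E\ip{\nabla\phi(W_t)}{\Xi_t}$,
where
\[
\Xi_t=\sin t\cos t\int_0^1\sum_i
\Big[(EM_i)N-M_i(N+h_i)e^{-\ip{h_i}N-|h_i|^2/2}\Big]dr .
\]

Fix $w$ and put $\beta_i=M_i^\top w$. Differentiating the expansion in (F2) at
$a=-h_i$ in the direction $\beta_i$ yields
\begin{equation}\label{chaos}
\ip w{\Xi_t}=-\sin t\cos t\int_0^1\sum_{k\ge0}\frac{(-1)^k}{k!}I_{k+1}(B_k)\,dr,
\end{equation}
where $B_0=\sum_i(\beta_i-E\beta_i)$ and
$B_k=\sum_i\beta_i\otimes h_i^{\otimes k}$ for $k\ge1$. By (F1) and
$|h_i|^2\le1/p$,
\begin{equation}\label{tensor}
\|B_k-EB_k\|_p\le Cp^{-k/2}\big(\sqrt p\,\sigma(w)+p\,b(w)\big).
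\end{equation}
To bound the mean for $k\ge1$, let $\eta_i=\beta_i\otimes h_i^{\otimes(k-1)}$.
Regard a tensor $A$ of order $k+1$ with $|A|=1$ as a linear map acting through
its last index. Since $\sum_iEh_ih_i^\top\preceq2I$,
\[
\ip A{EB_k}=\sum_iE\ip{\eta_i}{Ah_i}
\le\Big(\sum_iE|\eta_i|^2\Big)^{1/2}\Big(\sum_iE|Ah_i|^2\Big)^{1/2}
\le\sqrt2\,p^{-(k-1)/2}\sigma(w).
\]
Thus the bound \eqref{tensor} also holds for $\|B_k\|_p$. The $B_k$ are
independent of $N$, so (F2) and \eqref{chaos} give
\[
\|\ip w{\Xi_t}\|_p\le C\big(p\,\sigma(w)+p^{3/2}b(w)\big)
\sum_{k\ge0}\frac{\sqrt{(k+1)!}}{k!}.
\]
The series converges. In particular $E|\Xi_t|^2$ is bounded in $t$, and (F3)
applies to the laws of $W_t$ with $v_t(x)=E(\Xi_t\mid W_t=x)$. Take $U=U_0$ and
$V=U_{\pi/2}$. The inequalities of Minkowski and Jensen give
$\|\ip w{U-V}\|_p\le\int_0^{\pi/2}\|\ip w{\Xi_t}\|_p\,dt$.
\end{proof}

Now let $\F$ be finite. Let $H\subset L_2(Q)$ be the span of the $f^\circ$, let
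$\varphi_i$ be an orthonormal basis of $H$, and put
$X_j=\sum_i\varphi_i(Z_j)\varphi_i$. The $X_j$ are bounded and centered, have
identity covariance on $H$, and satisfy $\ip{f^\circ}{X_j}=f^\circ(Z_j)$ almost
surely. A bridge on $\F$ has the form $f\mapsto\ip{f^\circ}{N_j}$ with $N_j$
standard normal in $H$.

Identify $H^n$ with $\R^n\otimes H$. Let $\be_i$ be the standard basis of $\R^n$
and $\one_k=\be_1+\dots+\be_k$. For random vectors $U,V$ in this space define
\[
\rho_n(U,V)=\inf\ \max_{k\le n,\,f\in\F}\|\ip{\one_k\otimes f^\circ}{U-V}\|_p,
\]
where the infimum is over all couplings of their laws. By the gluing lemma,
$\rho_n$ satisfies the triangle inequality. It does not increase when the same
independent vector is added to $U$ and $V$. Write
$\mathbf X=\sum_i\be_i\otimes X_i$, and let $\mathbf N,\mathbf N'$ be standard
normal in $\R^n\otimes H$, all three independent.

\begin{lemma}\label{step}
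Let $n=2^J$ with $J\ge0$, and let $L=J+1$. Then
$\rho_n(\mathbf N+\mathbf X,\mathbf N+\mathbf N')\le CpL^2\Omega_n$.
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_n$. For integers $0\le a\le J$ choose $K_a\in\cK_{2^a}$ for
which the supremum in \eqref{omega} is at most $\Omega$. Let $y_a(z)$ be the
projection of its kernel $\kappa_a(z,\cdot)$ on $H$, and put $Y_a=y_a-Qy_a$. For
$a<0$ put $Y_a=0$. For every $f\in\F$ and $a\le J$, the residual
$r_a=f^\circ-\ip{f^\circ}{Y_a}$ and the map $Y_a$ satisfy
\begin{equation}\label{Ya}
|Y_a|^2\le4\cdot2^a,\qquad\|r_a\|_2\le2^{-a/2}\Omega,\qquad
\|r_a\|_\infty\le2\Omega .
\end{equation}

Let $E_j$ average a vector of $\R^n$ over the $2^j$ consecutive blocks of length
$n2^{-j}$. Put $\Pi_0=E_0$ and $\Pi_j=E_j-E_{j-1}$ for $1\le j\le J$. These are
mutually orthogonal projections with sum $I$, and $|\Pi_j\be_i|^2\le2^j/n$. The
vector $\Pi_j\one_k$ has entries in $[-1,1]$, of which at most $2n2^{-j}$ are
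nonzero. We combine the two scales in the manner of Smolyak \cite{Smo}. For
integers $l\le J$ set
\[
\xi_i^{(l)}=\sum_{j=0}^J\Pi_j\be_i\otimes Y_{l-j}(Z_i),\qquad
R_i^{(l)}=\be_i\otimes X_i-\xi_i^{(l)} .
\]
These vectors are centered, and $\xi_i^{(l)}=0$ for $l<0$. By orthogonality,
\begin{equation}\label{size}
|\xi_i^{(l)}|^2\le4L2^l/n .
\end{equation}
For $w=\one_k\otimes f^\circ$ we have
$\ip w{R_i^{(l)}}=\sum_j(\Pi_j\one_k)_i\,r_{l-j}(Z_i)$. Hence \eqref{Ya} gives
\begin{equation}\label{res}
\begin{aligned}
|\ip w{R_i^{(l)}}|&\le2L\Omega,\\
\sum_iE\ip w{R_i^{(l)}}^2
&\le\sum_{j,j'}2n2^{-\max(j,j')}\,2^{-l+(j+j')/2}\,\Omega^2
\le CLn2^{-l}\Omega^2 .
\end{aligned}
\end{equation}

Let $l_*$ be the largest integer with $4L2^{l_*}/n\le1/p$. Then $l_*<J$ and
$n2^{-l_*}\le8Lp$. Put $\xi_i=\xi_i^{(l_*)}$, $S=\sum_i\xi_i$ and $R=\mathbf X-S$.
Let $(G_S,G_R)$ be centered normal with the joint covariance of $(S,R)$, and let
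$G_R'$ be an independent copy of $G_R$, all independent of $\mathbf N$ and the
sample. Note that $G_S+G_R$ has the law of $\mathbf N'$. We pass through the chain
\begin{equation}\label{chain}
\mathbf N+R+S,\qquad\mathbf N+G_R'+S,\qquad\mathbf N+G_R'+G_S,\qquad
\mathbf N+G_R+G_S .
\end{equation}
By \eqref{res}, (F1) and the normal moment bound, $\ip wR$ and $\ip w{G_R}$ have
$L_p$ norm at most $CpL\Omega$. This bounds the first and third steps.

For the second step use Lemma \ref{flow} with $\Gamma=I+\Cov R$. We have
$|\xi_i|^2\le1/p$ by \eqref{size}, and
$\Cov S\preceq2\Cov\mathbf X+2\Cov R=2\Gamma$. Define
\[
M_i=\sum_{l=0}^{l_*}\big(\xi_i^{(l)}-\xi_i^{(l-1)}\big)
\big(\xi_i^{(l)}+\xi_i^{(l-1)}\big)^\top ,
\]
an empty sum being zero. The symmetric parts telescope to $\xi_i\xi_i^\top$, and
\[
M_i^\top w=\sum_{l=0}^{l_*}\ip w{R_i^{(l-1)}-R_i^{(l)}}
\big(\xi_i^{(l)}+\xi_i^{(l-1)}\big).
\]
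In each term the decay in \eqref{res} offsets the growth in \eqref{size}.
Precisely, by Minkowski's inequality,
\[
\sigma(w)\le C\Omega\sum_{l=0}^{l_*}\sqrt{Ln2^{-l}}\sqrt{L2^l/n}\le CL^2\Omega,
\qquad
b(w)\le CL\Omega\sum_{l=0}^{l_*}\sqrt{L2^l/n}\le\frac{CL\Omega}{\sqrt p}.
\]
So the second step of \eqref{chain} costs at most $CpL^2\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\alpha_J=\rho_{2^J}(\mathbf X,\mathbf N)$, so that $\alpha_0\le C\sqrt p$. For
a sample of size $2^{J+1}$, the sequence of pair sums $X_{2i-1}+X_{2i}$ is the
sum of two independent copies of $\mathbf X$, each of length $2^J$. Replacing one
copy by $\mathbf N$ costs at most $\alpha_J$. Replacing the other by $\mathbf N'$ is
then Lemma \ref{step}. The result has the law of the pair sums of $2^{J+1}$
standard normal vectors. Extend a coupling of the pair sums to the individual
terms by conditional distributions. A partial sum of odd length differs from one
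of even length by a single term, whose $L_p$ norm at any $f$ is at most
$C\sqrt p$. Therefore
\[
\alpha_{J+1}\le\alpha_J+Cp(J+1)^2\Omega_{2^J}+C\sqrt p .
\]
If $2^{J-1}<n\le2^J$, summation gives $\alpha_J\le Cp(\log n)^3\Omega_n$. Take
$p=2+x+\log(n|\F|)$, and apply Markov's inequality to each of the $n|\F|$
differences $S_k(f)-T_k(f)$. Finally, the normal vectors can be generated from
their conditional law given the $X_j$, on a space that carries the $Z_j$ and an
independent uniform variable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $k\le n$ and a coupling as in the statement. Write $S=X_1+\dots+X_k$ and
$T_k(f)=\ip{f^\circ}G$, where $G$ is centered normal in $H$ with covariance $kI$.
Randomizing if necessary, choose an event $B$ of probability exactly $\eta$ on
which $\max_f|\ip{f^\circ}{S-G}|\le\delta$. Relabel $Z_1,\dots,Z_k$ by an
independent uniform permutation. They remain i.i.d., and the law of
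$(Z_i,S,G,\one_B)$ no longer depends on $i$. For a cell $A$ with $Q(A)>0$ put
\[
q_A=P(B\mid Z_1\in A),\qquad t_A=E\big((S-G)\one_B\mid Z_1\in A\big),\qquad
t=E\big((S-G)\one_B\big).
\]
Centered functions of different $Z_i$ are orthogonal. Hence
$\sum_i\Var E(V\mid Z_i)\le EV^2$ for every square integrable $V$, and conditioning
only on the cell of $Z_i$ lowers these variances. Taking $V=\one_B$ and
$V=\ip{f^\circ}{S-G}\one_B$ gives
\begin{equation}\label{hajek}
\sum_AQ(A)(q_A-\eta)^2\le\frac\eta k,\qquad
\sum_AQ(A)\ip{f^\circ}{t_A-t}^2\le\frac{\delta^2\eta}k .
\end{equation}
Call $A$ good if $q_A\ge\eta/2$ and $Q(A)\ge1/(kM)$. By Chebyshev's inequality,
the other cells have total mass at most $4/(k\eta)+1/k\le5/(k\eta)$. For a good
cell let $B_A=B\cap\{Z_1\in A\}$ and
\[
y_A=t/q_A+E(G\mid B_A)-E(S-X_1\mid B_A)\in H,
\]
and put $y_A=0$ for the other cells. Define $K$ by $\kappa(z,\cdot)=y_A$ for
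$z\in A$.

We first bound the leverage. Applying the Cauchy--Schwarz inequality in each unit
direction of $H$ gives $|t|\le2\sqrt{k\eta}$. As $S-X_1$ is independent of $Z_1$,
it also gives $|E(S-X_1\mid B_A)|\le\sqrt{k/q_A}$. For a unit vector $w$ and
$\lambda>0$, Jensen's inequality gives
$\exp(\lambda\ip w{E(G\mid B_A)})\le e^{k\lambda^2/2}/P(B_A)$. Optimizing over $w$
and $\lambda$, we obtain $|E(G\mid B_A)|^2\le2k\log(2kM/\eta)$ for good $A$.
Consequently
\begin{equation}\label{lev}
|y_A|^2\le\Lambda k,\qquad\Lambda=C_0\eta^{-1}\log(nM)\ge1,
\end{equation}
for an absolute constant $C_0$.

Next we bound the residual. For $z$ in a good cell $A$,
\[
f^\circ(z)-Kf^\circ(z)
=\big[f^\circ(z)-E(f^\circ(Z_1)\mid B_A)\big]+\frac{\ip{f^\circ}{t_A-t}}{q_A}.
\]
The bracket is at most $n^{-1/2}$ in absolute value. The last term is at most
$3\delta$ in absolute value, because $|\ip{f^\circ}{t_A}|\le\delta q_A$ and
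$|\ip{f^\circ}t|\le\delta\eta$. On the other cells the residual is $f^\circ$, which
is bounded by $2$. With \eqref{hajek} this gives
\begin{equation}\label{resid}
\|f^\circ-Kf^\circ\|_\infty\le2+3\delta,\qquad
\|f^\circ-Kf^\circ\|_2\le\frac1{\sqrt n}+\frac{2\delta+2\sqrt5}{\sqrt{k\eta}} .
\end{equation}

If $\Lambda\le m\le n$, take $k=\lfloor m/\Lambda\rfloor\ge m/(2\Lambda)$. Then
$K\in\cK_m$ by \eqref{lev}, and \eqref{resid} gives
$\omega(m)\le C(1+\delta)\sqrt{\Lambda/\eta}$. If $m<\Lambda$, the zero operator
gives $\omega(m)\le\sqrt\Lambda+2$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\F_0\subset\F$ be an $n^{-1}$-net in $L_2(Q)$ with $|\F_0|\le(2n)^v$, and let
$\pi f$ be a member of $\F_0$ nearest to $f$. The function $g=(f-\pi f)^\circ$
satisfies $\|g\|_2\le1/n$ and $|g|\le4$, and $|Kg|\le\sqrt m/n$ for $K\in\cK_m$.
Therefore
\begin{equation}\label{net}
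\Omega_n(\F_0)\le\Omega_n(\F)\le\Omega_n(\F_0)+7 .
\end{equation}

(a) Apply Theorem \ref{t1} to $\F_0$, and extend the bridges to $\F$ by their
conditional laws. The class $\mathcal G$ of the functions $g$ is bounded and of VC
type, with variances at most $n^{-2}$; by (C1) it suffices to take $f$ in a
countable subclass. The local maximal inequality \cite[Corollary 5.1]{CCK} gives,
for $k\le n$,
\[
E\|S_k\|_{\mathcal G}\le C\big(n^{-1}\sqrt{k\log n}+\log n\big)\le C\log n,
\]
and Dudley's entropy bound gives $E\|T_k\|_{\mathcal G}\le Cn^{-1}\sqrt{k\log n}$.
Talagrand's inequality and Gaussian concentration \cite[Chapters 2 and 3]{GN}, with
a union bound over $k$, now yield
\[
P\Big(\max_{k\le n}\big(\|S_k\|_{\mathcal G}+\|T_k\|_{\mathcal G}\big)
>C(x+\log n)\Big)\le e^{-x}.
\]
Replacing $x$ by $x+\log2$ in both bounds proves the first assertion. For the
second, use independent couplings on the blocks of indices $(2^J,2^{J+1}]$, with
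$x=J$. By the Borel--Cantelli lemma, the error on block $J$ is at most
$C\Omega_{2^J}J^4$ for all large $J$. Sum over the blocks with $2^J<n$.

(b) By (C2) with $\epsilon=n^{-1/2}$, Theorem \ref{t2} applies to $\F_0$ with
$\log M\le C\log n$. The first assertion follows from \eqref{net}. To obtain
\eqref{anti}, take $\eta=P(\Delta_n\le\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
There is a constant $A$ such that the given couplings satisfy
$P(\|S_k-T_k\|_\F\le Ar_k)\ge1/2$ for all $k$. Apply Theorem \ref{t3}(b) with
$\delta=Ar_n$, and then Theorem \ref{t3}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For a matrix $\Phi$ with $N$ rows, let $\gamma(\Phi)$ be the least value of
$\max_i|a_i|\max_j|b_j|$ over factorizations $\Phi_{ij}=\ip{a_i}{b_j}$.
Matou\v sek, Nikolov and Talwar \cite{MNT} proved that the hereditary discrepancy
of $\Phi$ lies between $c\gamma(\Phi)/\log(2N)$ and $C\gamma(\Phi)\sqrt{\log(2N)}$.
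The incidence matrix of $\mathcal C$ on at most $n$ points has polynomially many
distinct rows, and repeating rows or columns does not change $\gamma(\Phi)$. Hence
\begin{equation}\label{mnt}
c\gamma_n/\log n\le\disc_n\le C\gamma_n\sqrt{\log n}.
\end{equation}
The upper bound in \eqref{disc} follows from Lemma \ref{bounds}.

For the lower bound, choose at most $n$ points $z_j$ whose incidence matrix has
$\gamma(\Phi)=\gamma_n$. By the dual formula for $\gamma$ \cite{LSS,MNT}, there are
probability vectors $\mu,\nu$ such that $\gamma(\Phi)$ is the sum of the singular
values of $(\sqrt{\mu_i}\,\Phi_{ij}\sqrt{\nu_j})$. Let $Q=\sum_j\nu_j\delta_{z_j}$.
Centering the rows changes this sum by at most one. The singular values
$s_1\ge s_2\ge\cdots$ of the centered matrix satisfy $s_j^2=\lambda_j$ in the
notation of \eqref{pca}, with $\sum_js_j^2\le1$ and $s_j=0$ for $j>n$. By
\eqref{pca} and Lemma \ref{bounds}, for integers $1\le m\le n$,
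\[
\sum_{4m<j\le8m}s_j\le\sqrt{4m}\,d_{4m}\le4\omega(m).
\]
Summing over dyadic $m$ and using $s_1+\dots+s_4\le2$ gives
$\gamma_n\le C\Omega_n\log n$ for this $Q$. With \eqref{mnt}, this proves
\eqref{disc}. The last assertion follows from \eqref{main}.
\end{proof}

\end{document}
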